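\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\dv}{div}

\title{\bf Mean field systems with Lipschitz Hamiltonian:\\ existence for measure data and\\ the sharp growth threshold for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
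\maketitle

\begin{abstract}
\noindent We study the second order mean field game system in $(0,T)\times\Rd$ with a convex Lipschitz Hamiltonian and local, possibly multivalued, couplings. We prove that a solution exists for every initial probability measure if the couplings are upper semicontinuous, interval valued and bounded for bounded densities. No monotonicity and no growth condition is needed. For convex costs which are bounded below, one of the solutions solves the associated optimal control problem. For monotone couplings, with a strictly monotone running coupling of size $O(1+\rho^k)$ and an initial density in $L^m$, $1\le m<\infty$, the equilibrium density is unique if $k+1\le m(1+3/d)$. Under the corresponding bound on difference quotients, $3$ may be replaced by $4$. Both thresholds are exact among couplings depending on $(t,x,\rho)$. Above them, for every non-affine convex Lipschitz Hamiltonian $H(q)$, there are an initial density in $L^m$ and a smooth, strictly increasing coupling for which the system has two solutions.\smallskip\\
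{\bf Keywords:} mean field game, Fokker--Planck equation, optimal control, measure data, nonuniqueness.\\
{\bf MSC Codes:} 35Q89, 49N80, 35Q84, 49K20.
\end{abstract}

\section{Introduction}\label{s1}

The subject of this paper is the mean field game system
\begin{equation}\label{mfg}
\begin{array}{c}
\displaystyle\frac{\pa\rho}{\pa t}-\nu\Delta\rho+\dv(u\rho)=0,\quad u\in H_q(t,x,\nabla p)\quad\mbox{in }Q_T=(0,T)\times\Rd,\\[3mm]
\displaystyle\frac{\pa p}{\pa t}+\nu\Delta p+H(t,x,\nabla p)\in F(t,x,\rho)\quad\mbox{in }Q_T,\\[3mm]
\rho(0)=\rho_0,\qquad -p(T,x)\in G(x,\rho(T,x))\quad\mbox{in }\Rd.
\end{array}
\end{equation}
The viscosity $\nu$ is positive and $\rho_0$ is a probability measure. The Hamiltonian $H$ is convex and Lipschitz in $q$, with subdifferential $H_q$, and the values of $F$ and $G$ are compact intervals. Systems of this type were introduced by J.M.~Lasry and P.L.~Lions \cite{LL} and by M.~Huang, R.P.~Malham\'e and P.E.~Caines \cite{HMC}.

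In the underlying game each player steers the diffusion $dX_t=u\,dt+\sqrt{2\nu}\,dW_t$ and pays the running cost $L+F$ and the terminal cost $G$, where
$$L(t,x,u)=\sup\{q\cdot u-H(t,x,q);\ q\in\Rd\}.$$
The Lipschitz condition on $H$ means that the controls are bounded. At equilibrium, $-p$ is the value function and $\rho(t)$ is the density of $X_t$. If $F=\pa_rg$ and $G=\pa_rg_0$, then, as noticed in \cite{LL}, \eqref{mfg} is formally the optimality system for the minimization of
\begin{equation}\label{J}
J(u)=\int_{Q_T}\big(L(t,x,u)\rho^u+g(t,x,\rho^u)\big)dtdx+\int_\Rd g_0(x,\rho^u(T,x))dx,
\end{equation}
where $\rho^u$ solves the Fokker--Planck equation with drift $u$ and initial value $\rho_0$.

Our starting point is the work of V.~Barbu \cite{B}, who solves \eqref{mfg} by deriving the maximum principle for \eqref{J}. He assumes that $\rho_0\in L^1$ is positive, $\log\rho_0\in L^1_{\rm loc}$ and $g(\cdot,\cdot,\rho_0)\in L^1(Q_T)$. The costs $g,g_0$ are convex, $r\pa_rg\le C|g|$ for large $r$, and $g_0$ grows at most quadratically. For uniqueness he requires in addition that $g$ is strictly convex, that $\rho_0\in L^m$ for some $m>d+2$, and that $F$ grows at most like $r^m$.

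Among other works on Lipschitz Hamiltonians, the closest are those of M.~Cirant and A.~Porretta \cite{CP} and of Y.~Osborne and I.~Smears \cite{OS}. In \cite{CP} the local coupling may have any growth, but $H$ is smooth in $q$ and the initial density, given on the torus, is bounded. In \cite{OS} the Hamiltonian may be nondifferentiable, the domain is bounded, $\rho_0\in L^2$, and the couplings are continuous operators of linear growth. The control approach is pursued for more general diffusions in \cite{An}. For superlinear Hamiltonians, which are not treated here, we refer to the weak theory in \cite{P1,P2,CGPT}. Dirac initial data are considered in \cite{ALMN} for nonlocal models under smallness conditions, and in \cite{CMP} for a first order planning problem.

We first show that for existence all the above conditions on $\rho_0$ can be removed, together with the monotonicity of $F,G$ and the restrictions on their growth in $r$ (Theorem \ref{t1}). For convex costs satisfying a lower bound, one of the solutions minimizes $J$ (Theorem \ref{t2}). The fixed point argument uses the Kakutani--Fan--Glicksberg theorem, a familiar tool in this field (see, e.g., \cite{La}), and the Duhamel form of the system, as in \cite{FGL}. We carry it out in a weighted space which places no restriction on $p$ as $t\to0$.

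We then determine how fast a monotone coupling may grow before uniqueness is lost. The monotonicity identity of Lasry and Lions leaves the boundary term $\int(\rho_1-\rho_2)(p_1-p_2)dx$ at $t=0^+$, and for unbounded $\rho_0$ this term need not vanish. If $|F|\le C(1+r^k)$ and $\rho_0\in L^m$, we prove that it does vanish when
\begin{equation}\label{thr}
k+1\le m\Big(1+\frac3d\Big).
\end{equation}
Theorem \ref{t3} contains this result, its refinement for H\"older continuous $F$, and versions for measures and for couplings of arbitrary growth. Theorem \ref{t4} shows that \eqref{thr} cannot be improved for any non-affine $H=H(q)$, in any dimension, if $F$ may depend on $(t,x)$ as it does in \cite{B}. In contrast with examples such as those of \cite{BF}, the coupling in our example is strictly increasing. It is built from congestion charges concentrated near a sequence of points which tends to $(0,0)$. By avoiding one charge the players raise the density at the later ones, so that each charge is switched on by its predecessors. The mechanism resembles the inefficient equilibria of overlapping generations models \cite{Sa}.

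\bigskip\noindent{\bf Notation.} We write $L^m=L^m(\Rd)$, with norm $|\cdot|_m$, and $Q_{\delta,T}=(\delta,T)\times\Rd$. The set of Borel probability measures on $\Rd$ is $\Pp$, and $\rho_0\in\Pp$ throughout. (Any other finite positive mass reduces to this case by rescaling $r$.) We put
$$E(t,x)=(4\pi\nu t)^{-d/2}e^{-|x|^2/(4\nu t)},\qquad P_tf=E(t)*f,$$
$$w(t)=P_{2t}\rho_0,\qquad \|f\|_t=\int_\Rd w(t,x)|f(x)|dx.$$
The space $\X$ consists of the measurable scalar or vector functions $f$ on $Q_T$ for which $\int_\delta^T\|f(t)\|_tdt<\infty$ for every $\delta\in(0,T)$, and it carries these seminorms. We set $\X_T=\{f;\ \|f\|_T<\infty\}$. Since $|w(t)|_1=1$ and $|w(t)|_\infty\le Ct^{-d/2}$, we have $L^1(Q_T)+L^\infty(Q_T)\subset\X$ and $L^1+L^\infty\subset\X_T$. Finally, $a$ is a Lipschitz constant of $H$ in $q$, and $\U=\{u\in(L^\infty(Q_T))^d;\ |u|\le a\}$. The letters $c,C$ stand for positive constants which may change from line to line.

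\section{The Fokker--Planck and Hamilton--Jacobi equations}\label{s2}

In this section the two equations are considered separately. For $1<b\le2$ there is $c_b$ such that
\begin{equation}\label{ker}
E(t,x)\le c_bE(bt,x),\qquad|\nabla E(t,x)|\le c_bt^{-1/2}E(bt,x).
\end{equation}
Since $P_{2(s-t)}w(t)=w(s)$, it follows that, for $0<t<s$,
\begin{equation}\label{wker}
\|P_{s-t}f\|_t\le c_2\|f\|_s,\qquad\|\nabla P_{s-t}f\|_t\le c_2(s-t)^{-1/2}\|f\|_s.
\end{equation}
The Fokker--Planck equation is understood in the mild form
\begin{equation}\label{FP}
\rho(t)=P_t\rho_0-\int_0^t\dv P_{t-s}(u\rho)(s)\,ds.
\end{equation}
The next proposition collects consequences of the classical parametrix method.

\begin{proposition}\label{p1}
For $u\in\U$, equation \eqref{FP} has a unique solution $\rho^u\in L^1(Q_T)$. It is H\"older continuous on $[\delta,T]\times\Rd$ for each $\delta>0$, and $\rho^u(t)\in\Pp$ for $t\in(0,T]$. With constants independent of $u$, we have
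\begin{gather}
|\rho^u(t)-P_t\rho_0|\le C_b\sqrt t\,P_{bt}\rho_0\quad(1<b\le2),\qquad\rho^u\le Cw,\label{close}\\
e^{-R_\delta(1+|x|^2)}\le\rho^u(t,x)\le R_\delta\quad\mbox{on }[\delta,T]\times\Rd.\label{env}
\end{gather}
If $u_n\to u$ weak$^*$ in $\U$, then $\rho^{u_n}\to\rho^u$ locally uniformly on $(0,T]\times\Rd$.
\end{proposition}

\begin{proof}
Write \eqref{FP} as $\rho=P_t\rho_0+\mathcal T\rho$. For large $\mu$, the operator $\mathcal T$ is a contraction in the norm $\int_0^Te^{-\mu t}|\rho(t)|_1dt$. Hence there is a unique solution, and it is the sum of the Neumann series. By \eqref{ker} and induction,
$$|\mathcal T^j(P_\cdot\rho_0)(t)|\le c_b\frac{(ac_b\sqrt{\pi t})^j}{\Gamma(1+j/2)}\,P_{bt}\rho_0,$$
which gives \eqref{close} and the upper bound in \eqref{env}. Integrating \eqref{FP} we find $\int\rho^u(t)dx=1$.

For $t\ge\delta$, split the integral in \eqref{FP} at $s=\delta/2$. The first part has bounded derivatives. The second is the divergence of the heat potential of a bounded field. Thus $\rho^u$ is H\"older continuous on $[\delta,T]\times\Rd$, uniformly in $u$. If $u_n\to u$ weak$^*$, the sequence $\rho^{u_n}$ is therefore relatively compact for locally uniform convergence. Since $|\nabla E(t-s,x-y)|w(s,y)$ is integrable over $(0,t)\times\Rd$, every limit point solves \eqref{FP}, and so equals $\rho^u$.

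If $u$ is smooth with bounded derivatives, then $\rho^u(t,x)=\int Z(t,x;0,y)\rho_0(dy)$, where $Z$ is the fundamental solution. Aronson's estimate \cite{Ar} states that
$$Z(t,x;0,y)\ge C^{-1}t^{-d/2}e^{-C|x-y|^2/t},\qquad0<t\le T,$$
with $C$ depending only on $d,\nu,a,T$. Integration over a ball of $\rho_0$-measure at least $1/2$ gives the lower bound in \eqref{env}. It extends to all $u\in\U$ by mollification and the convergence just proved.
\end{proof}

In the rest of this section $H$ satisfies hypothesis (i) of Section \ref{s3}. The mild form of the backward equation with right hand side $\eta$ and terminal value $-\eta_0$ is
\begin{equation}\label{HJ}
p(t)=-P_{T-t}\eta_0+\int_t^TP_{s-t}\big(H(s,\cdot,\nabla p(s))-\eta(s)\big)ds,\qquad0<t\le T.
\end{equation}

\begin{proposition}\label{p2}
For $\eta\in\X$ and $\eta_0\in\X_T$, equation \eqref{HJ} has a unique solution with $\nabla p\in\X$. If $\bar p$ corresponds to $(\bar\eta,\bar\eta_0)$, then, with $C$ independent of $t\in(0,T]$,
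\begin{equation}\label{stab}
\|(p-\bar p)(t)\|_t\le C\Big(\|\eta_0-\bar\eta_0\|_T+\int_t^T\|(\eta-\bar\eta)(s)\|_sds\Big).
\end{equation}
Let $M\in\X$, $M_0\in\X_T$, and let $\zeta_n\to\zeta$, $\zeta_{0,n}\to\zeta_0$ weak$^*$ in the unit balls of $L^\infty(Q_T)$ and $L^\infty$. If $p_n$ and $p$ correspond to $(M\zeta_n,M_0\zeta_{0,n})$ and $(M\zeta,M_0\zeta_0)$, then $\nabla p_n\to\nabla p$ in $\X$.
\end{proposition}

\begin{proof}
Put $\A f(t)=\int_t^T\nabla P_{s-t}f(s)ds$. Solving \eqref{HJ} amounts to finding $q=\nabla p\in\X$ with
\begin{equation}\label{grad}
q=\A\big(H(\cdot,\cdot,q)-\eta\big)-\nabla P_{T-t}\eta_0.
\end{equation}
Let $[f]_\delta=\int_\delta^Te^{\mu t}\|f(t)\|_tdt$. By \eqref{wker} and Fubini's theorem, $[\A f]_\delta\le c_2\sqrt{\pi/\mu}\,[f]_\delta$. Fix $\mu>0$ so that
\begin{equation}\label{mu}
ac_2\sqrt{\pi/\mu}\le1/2.
\end{equation}
Then the right hand side of \eqref{grad} is a contraction in each $[\cdot]_\delta$. The Picard iterates converge in $\X$ to the unique solution, and
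\begin{equation}\label{gstab}
[\nabla p-\nabla\bar p]_\delta\le2\big[\A(\eta-\bar\eta)+\nabla P_{T-t}(\eta_0-\bar\eta_0)\big]_\delta.
\end{equation}
Estimate \eqref{stab} follows from \eqref{HJ}, \eqref{wker} and \eqref{gstab} with $\delta=t$.

For the last assertion, the function
$$\Theta(t)=\int_t^T|\nabla E(s-t)|*|M(s)|\,ds+|\nabla E(T-t)|*|M_0|$$
belongs to $\X$, by \eqref{ker}. The functions $\A(M(\zeta_n-\zeta))+\nabla P_{T-t}(M_0(\zeta_{0,n}-\zeta_0))$ are bounded in modulus by $2\Theta$. By weak$^*$ convergence they tend to zero at each point where $\Theta$ is finite. Hence they tend to zero in $\X$, and \eqref{gstab} applies.
\end{proof}

\begin{lemma}\label{dual}
Let $f\in\X$, $p(T)\in\X_T$ and $p(t)=P_{T-t}p(T)-\int_t^TP_{s-t}f(s)ds$. Then, for $v\in\U$ and $0<t<T$,
$$\int_\Rd\rho^v(T)p(T)dx-\int_\Rd\rho^v(t)p(t)dx=\int_{Q_{t,T}}\rho^v(f+v\cdot\nabla p)\,dsdx.$$
\end{lemma}

\begin{proof}
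If $t<s\le T$ and $\|\varphi\|_s<\infty$, then \eqref{FP} and the semigroup property give
$$\int_\Rd\rho^v(s)\varphi\,dx=\int_\Rd\rho^v(t)P_{s-t}\varphi\,dx+\int_t^s\!\!\int_\Rd(\rho^vv)(\tau)\cdot\nabla P_{s-\tau}\varphi\,dxd\tau.$$
Take $s=T$, $\varphi=p(T)$, and subtract the integral over $s\in(t,T)$ of the same identity with $\varphi=f(s)$. All the integrals converge absolutely, by \eqref{ker} and $\rho^v\le Cw$.
\end{proof}

\begin{remark}\label{r1}
Let $\sigma\in\{0,1\}$, $e^{-\sigma|x|}(\eta-H(\cdot,\cdot,0))\in L^1(Q_T)$ and $e^{-\sigma|x|}\eta_0\in L^1$. Then
$$e^{-\sigma|x|}(|p|+|\nabla p|)\in L^\alpha(Q_T),\qquad1\le\alpha<\tfrac{d+2}{d+1}.$$
Indeed, \eqref{wker} also holds for the weight $P_{2t}e^{-\sigma|\cdot|}$, which is comparable to $e^{-\sigma|x|}$. The Picard iterates starting from $0$ thus converge for this weight too, with $\delta=0$. So $e^{-\sigma|x|}(H(\cdot,\cdot,\nabla p)-\eta)\in L^1(Q_T)$. As $e^{|x|}(E+|\nabla E|)\in L^\alpha(Q_T)$, Young's inequality in \eqref{HJ} gives the claim.
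\end{remark}

\section{The main results}\label{s3}

Our hypotheses are the following.
\begin{itemize}
\item[(i)] $H:Q_T\times\Rd\to\R$ is measurable in $(t,x)$, convex and $a$-Lipschitz in $q$, and $H(\cdot,\cdot,0)\in\X$.
\item[(ii)] $F=[F^-,F^+]$, where $F^-\le F^+$ are real functions on $Q_T\times(0,\infty)$, measurable for the product of the Lebesgue and Borel $\sigma$-algebras. In the variable $r$, $F^-$ is lower and $F^+$ is upper semicontinuous. For each $R\ge1$ there is $h_R\in\X$ such that
\begin{equation}\label{loc}
|F^\pm(t,x,r)|\le h_R(t,x)\quad\mbox{whenever }e^{-R(1+|x|^2)}\le r\le R.
\end{equation}
\item[(iii)] $G=[G^-,G^+]$ has the same properties on $\Rd\times(0,\infty)$, with bounds $h^0_R\in\X_T$.
\end{itemize}
Every continuous function of $r\in[0,\infty)$, for instance $\pm e^{e^r}$, is an admissible $F$ or $G$. So is every locally bounded function on $[0,\infty)$ once its jumps are filled in. If $\rho_0$ has a finite second moment, $\log r$ is admissible as well.

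A \emph{solution} to \eqref{mfg} is a pair $(\rho,p)$, together with $u\in\U$, $\eta\in\X$ and $\eta_0\in\X_T$, such that $\rho=\rho^u$, $p$ is the solution to \eqref{HJ} given by Proposition \ref{p2}, and
\begin{equation}\label{incl}
u\in H_q(t,x,\nabla p),\quad\eta\in F(t,x,\rho)\ \mbox{ a.e. in }Q_T,\qquad\eta_0\in G(x,\rho(T))\ \mbox{ a.e. in }\Rd.
\end{equation}
Both equations then hold in the sense of distributions.

\begin{theorem}\label{t1}
Let $\rho_0\in\Pp$ and assume {\rm(i)--(iii)}. Then \eqref{mfg} has a solution. Every solution has the following properties.
\begin{itemize}
\item[\rm(a)] $\rho$ is positive and locally H\"older continuous on $(0,T]\times\Rd$, satisfies \eqref{close}, \eqref{env}, and belongs to $L^\beta(Q_T)$ for $1\le\beta<1+2/d$. As $t\to0$, $\rho(t)\to\rho_0$ narrowly. If $\rho_0\in L^1$, then $\rho\in C([0,T];L^1)$.
\item[\rm(b)] If $H(\cdot,\cdot,0)$ and the functions $h_R$ are locally bounded in $Q_T$, then $p$, $\nabla p$, $\pa_tp$ and $\nabla^2p$ belong to $L^\alpha_{\rm loc}(Q_T)$ for all $\alpha<\infty$.
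\end{itemize}
\end{theorem}

For the control problem, let $g(t,x,r)$ and $g_0(x,r)$ be real valued, convex in $r>0$ and measurable in the other variables. We assume that, for some nonnegative functions $l_i$ independent of $r$,
\begin{equation}\label{low}
\begin{array}{ll}
g\ge-l_1-l_2r,\quad&l_1+w\,(l_2+|H(\cdot,\cdot,0)|)\in L^1(Q_T),\\[1mm]
g_0\ge-l_3-l_4r,&l_3+w(T)\,l_4\in L^1.
\end{array}
\end{equation}
Since $L\ge-H(\cdot,\cdot,0)$, formula \eqref{J} then defines $J:\U\to(-\infty,+\infty]$.

\begin{theorem}\label{t2}
Let $\rho_0\in\Pp$, and assume \eqref{low} and {\rm(i)--(iii)} with $F=\pa_rg$, $G=\pa_rg_0$. Then \eqref{mfg} has a solution whose drift $u$ minimizes $J$ on $\U$.
\end{theorem}

\begin{remark}\label{r2}
The hypotheses of \cite[Theorem 3.3]{B} imply (i)--(iii), because the slopes of a convex function on $[0,R]$ are bounded by twice its maximum modulus on $[-R-1,R+1]$. As to optimality, \cite[Theorem 3.1]{B} assumes in place of \eqref{low} a linear minorant of $g$ with slope in $L^1(Q_T)$. For unbounded $\rho_0$ this alone does not ensure that the integral in \eqref{J} is defined, which is why we use \eqref{low}.

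The growth conditions of \cite{B} give $|F^\pm|\le l+C|g|$ with $l\in L^1(Q_T)$. Under these conditions and \eqref{low}, a solution of finite cost has $\eta\in L^1(Q_T)$ and $\eta_0\in L^\infty$. Remark \ref{r1} then yields $p\in L^\alpha(0,T;W^{1,\alpha}_{\rm loc})$ for $\alpha<\frac{d+2}{d+1}$. It yields the global version stated in \cite{B} if $H(\cdot,\cdot,0)$ and $\eta_0$ are integrable. Such a proviso is needed, since $H=0$, $F=0$, $G=1$ gives $p=-1$.
\end{remark}

We turn to uniqueness. In the next conditions $\eta\in F(t,x,r)$ and $\eta'\in F(t,x,r')$ are arbitrary. We call $F$ \emph{monotone} if $(\eta-\eta')(r-r')\ge0$, and \emph{strictly monotone} if the inequality is strict for $r\ne r'$; likewise for $G$. For $k>0$ and $0\le\theta\le1$ we consider the condition
\begin{equation}\label{kt}
|\eta-\eta'|\le C+C(r+r')^{k-\theta}|r-r'|^\theta,\qquad(t,x)\in Q_T,\ r,r'>0,
\end{equation}
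where $0^0=1$. It holds with $\theta=0$ whenever $|F^\pm|\le C(1+r^k)$, and with $\theta=1$ for $F=r^k$.

\begin{theorem}\label{t3}
Let $\rho_0\in\Pp$, assume {\rm(i)--(iii)}, and let $F$ and $G$ be monotone. Suppose that one of the following holds.
\begin{itemize}
\item[\rm(a)] $F$ satisfies \eqref{kt}, $\rho_0\in L^m$ with $1\le m<\infty$, and
\begin{equation}\label{sharp}
k+1\le m\Big(1+\frac{3+\theta}d\Big).
\end{equation}
\item[\rm(b)] $F$ satisfies \eqref{kt} with $k\le(3+\theta)/d$. If $(k,\theta)=(3/d,0)$, then $\rho_0$ has no atoms.
\item[\rm(c)] $|\eta-\eta'|\le f(r)+f(r')$ for a nondecreasing $f:[0,\infty)\to[0,\infty)$, $\rho_0\in L^1$, and $\rho_0f(\la\rho_0)\in L^1$ for some $\la>1$.
\item[\rm(d)] $\rho_0\in L^d$, and only solutions with $\eta\in L^1(Q_T)$ are considered.
\end{itemize}
If $F$ is strictly monotone, or if $H$ is differentiable in $q$, then all solutions have the same $\rho$. If $F$ and $G$ are single valued, then all solutions have the same $p$.
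\end{theorem}

The growth of $G$ is not restricted in any of these cases, and that of $F$ is arbitrary in (c) and (d). The solutions in \cite{B} have $\eta\in L^1(Q_T)$. Thus (d) gives the uniqueness of the density in \cite[Theorem 3.2]{B}, with $L^d$ in place of $L^m$, $m>d+2$, and without the growth condition.

\begin{remark}
For multivalued $F$ the uniqueness of $p$, which is also asserted in \cite[Theorem 3.2]{B}, may fail. Take $H=0$, $G=0$, a Gaussian $\rho_0$, $\bar\rho=P_t\rho_0$ and $g=e^{-|x|}(r^2/2+(r-\bar\rho)^+)$. Then $\rho=\bar\rho$ and $\eta=e^{-|x|}(\bar\rho+s)$ give a solution for each $s\in[0,1]$.
\end{remark}

\begin{theorem}\label{t4}
Let $d\ge1$, let $H=H(q)$ be convex, Lipschitz and not affine, and let $G=0$. Let $0\le\theta\le1$, $0<\gamma\le d$ and
\begin{equation}\label{super}
\gamma(k+1)>d+3+\theta.
\end{equation}
If $\gamma<d$, let $\rho_0=c_\gamma\min\{|x|^{-\gamma},|x|^{-d-1}\}$, normalized to have mass one. If $\gamma=d$, let $\rho_0$ be the Dirac mass at $0$. Then there is $F\in C^\infty([0,T]\times\Rd\times[0,\infty))$, satisfying \eqref{kt} and
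$$\pa_rF>0,\qquad0\le F\le C(1+r^k),$$
for which \eqref{mfg} has two solutions with different densities. For $g(t,x,r)=\int_0^rF(t,x,s)ds$ and $g_0=0$, one of them minimizes $J$ and has finite cost, and the other has infinite cost. If $H\in C^\infty$, both are of class $C^\infty$ in $Q_T$. If $\gamma k-\theta<d+2$, both have $\eta\in L^1(Q_T)$.
\end{theorem}

If \eqref{sharp} fails, we can choose $\gamma<d/m$ satisfying \eqref{super}, and then $\rho_0\in L^m$. Theorems \ref{t1}, \ref{t3} and \ref{t4} therefore give the following statement.

\begin{corollary}\label{c1}
Fix a non-affine convex Lipschitz $H=H(q)$, and fix $1\le m<\infty$, $k>0$, $0\le\theta\le1$. System \eqref{mfg} has exactly one density $\rho$ for all $\rho_0\in\Pp\cap L^m$, all strictly monotone $F$ satisfying {\rm(ii)} and \eqref{kt}, and all monotone $G$ satisfying {\rm(iii)}, if and only if \eqref{sharp} holds.
\end{corollary}

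The choice $\gamma=d$ shows that the exponent in Theorem \ref{t3}(b) cannot be increased. Nor can $L^d$ be replaced in (d) by $L^m$ with $1\le m<d$: take $1<\gamma<d/m$ and $k$ such that $d+3-\gamma<\gamma k-\theta<d+2$. We leave open the case $(k,\theta)=(3/d,0)$ for measures with atoms. We also make no claim of sharpness within the smaller class of couplings independent of $(t,x)$.

\section{Proofs of Theorems \ref{t1} and \ref{t2}}\label{s4}

By \eqref{env} and \eqref{loc}, applied on each strip $T/(j+1)<t\le T/j$, there are positive functions $M\in\X$ and $M_0\in\X_T$ such that
\begin{equation}\label{M}
|F^\pm(t,x,\rho^u)|\le M,\qquad|G^\pm(x,\rho^u(T))|\le M_0\qquad\mbox{for all }u\in\U.
\end{equation}
Let $\K$ be the product of $\U$ and the closed unit balls of $L^\infty(Q_T)$ and $L^\infty$. It is convex, and it is compact and metrizable in the weak$^*$ topology. For $y=(u,\zeta,\zeta_0)\in\K$, let $p^y$ solve \eqref{HJ} with $\eta=M\zeta$, $\eta_0=M_0\zeta_0$. For $\delta\ge0$, let $\Psi_\delta(y)$ be the set of all $(\tilde u,\tilde\zeta,\tilde\zeta_0)\in\K$ such that, almost everywhere,
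$$\tilde u\in H_q(t,x,\nabla p^y),\qquad M\tilde\zeta\in{\bf1}_{\{t>\delta\}}F(t,x,\rho^u),\qquad M_0\tilde\zeta_0\in G(x,\rho^u(T)).$$
This set is convex. It is not empty: we may use $F^+$, $G^+$ and the element of least norm of $H_q$, which is measurable as the limit of the Yosida approximations. A fixed point of $\Psi_0$ is a solution to \eqref{mfg}.

\begin{lemma}\label{closed}
Let $\delta_n\ge0$, $\delta_n\to0$, and $\tilde y_n\in\Psi_{\delta_n}(y_n)$. If $y_n\to y$ and $\tilde y_n\to\tilde y$ in $\K$, then $\tilde y\in\Psi_0(y)$.
\end{lemma}

\begin{proof}
By Propositions \ref{p1} and \ref{p2}, $\rho^{u_n}\to\rho^u$ pointwise on $(0,T]\times\Rd$ and $\nabla p^{y_n}\to\nabla p^y$ in $L^1_{\rm loc}(Q_T)$. Let $O$ be a relatively compact measurable subset of $Q_T$. By \eqref{M}, Fatou's lemma and upper semicontinuity,
$$\int_O\tilde\zeta\,dtdx\le\limsup_{n\to\infty}\int_O\frac{F^+(t,x,\rho^{u_n})}M\,dtdx\le\int_O\frac{F^+(t,x,\rho^u)}M\,dtdx.$$
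Hence $M\tilde\zeta\le F^+(t,x,\rho^u)$ a.e. The inequalities for $F^-$ and $G^\pm$ are obtained in the same way. Next, for $\xi\in\mathbb Q^d$,
$$\int_O\tilde u_n\cdot\xi\,dtdx\le\int_O\big(H(t,x,\nabla p^{y_n}+\xi)-H(t,x,\nabla p^{y_n})\big)dtdx.$$
Since $H$ is Lipschitz, we may pass to the limit. As $O$ and $\xi$ are arbitrary, $\tilde u\in H_q(t,x,\nabla p^y)$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The theorem of Fan and Glicksberg \cite{Fa,Gl} states that a multivalued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has a closed graph and nonempty convex values. By Lemma \ref{closed} with $\delta_n=0$, it applies to $\Psi_0$. This proves existence.

Part (a) follows from Proposition \ref{p1}. Indeed, $\int w(t)^\beta dx\le Ct^{-d(\beta-1)/2}$ and $|\rho(t)-P_t\rho_0|_1\le C\sqrt t$, while continuity in $L^1$ at positive times follows from Scheff\'e's lemma.

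In case (b) we have locally $|\pa_tp+\nu\Delta p|\le a|\nabla p|+C$. Suppose that $p,\nabla p\in L^\alpha_{\rm loc}(Q_T)$, as is the case for $\alpha=1$. For $\varphi\in C_0^\infty(Q_T)$, the function $\varphi p$ is then the backward heat potential of a function in $L^\alpha(Q_T)$. Young's inequality gives $p,\nabla p\in L^{\alpha'}_{\rm loc}(Q_T)$ whenever $0\le1/\alpha-1/\alpha'<1/(d+2)$. After finitely many steps, $p$ and $\nabla p$ are locally bounded. The $L^\alpha$ estimates for the heat equation complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\delta_n=T/(n+1)$. The coupling ${\bf1}_{\{t>\delta_n\}}F$ satisfies (ii) and \eqref{M}, so the preceding argument gives a fixed point $y_n$ of $\Psi_{\delta_n}$. Denote the corresponding functions by $u_n,\rho_n,p_n,\eta_n,\eta_{0,n}$. Along a subsequence $y_n\to y$, and by Lemma \ref{closed} the limit defines a solution $(\rho,p)$ to \eqref{mfg}, with drift $u$. Let $v\in\U$ satisfy $J(v)<\infty$. We must show that $J(u)\le J(v)$.

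Lemma \ref{dual} and the inequality $v\cdot\nabla p_n-H(t,x,\nabla p_n)\le L(t,x,v)$ give
$$-\int_\Rd\rho^v(t)p_n(t)dx\le\int_{Q_{t,T}}\rho^v\big(L(s,x,v)+\eta_n\big)dsdx+\int_\Rd\rho^v(T)\eta_{0,n}dx,$$
and equality holds if $v$ is replaced by $u_n$. Therefore, for $0<t<\delta_n$,
\begin{multline}\label{ver}
\int_{Q_{t,T}}\rho_nL(s,x,u_n)dsdx+\int_{Q_{\delta_n,T}}(\rho_n-\rho^v)\eta_n\,dsdx+\int_\Rd(\rho_n-\rho^v)(T)\eta_{0,n}dx\\
\le\int_{Q_{t,T}}\rho^vL(s,x,v)dsdx+\int_\Rd(\rho^v-\rho_n)(t)p_n(t)dx.
\end{multline}
Apply \eqref{stab} with $\bar p=0$, $\bar\eta=H(\cdot,\cdot,0)$, $\bar\eta_0=0$. Since $\eta_n$ vanishes before time $\delta_n$, \eqref{low} shows that $\sup_t\|p_n(t)\|_t<\infty$ for each $n$. By \eqref{close}, the last term in \eqref{ver} tends to zero with $t$. By convexity, $(\rho_n-\rho^v)\eta_n\ge g(\cdot,\cdot,\rho_n)-g(\cdot,\cdot,\rho^v)$ on $Q_{\delta_n,T}$, and similarly for $g_0$. Letting $t\to0$, we obtain
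\begin{equation}\label{Jn}
J_n(u_n)\le J_n(v),
\end{equation}
where $J_n$ is defined as $J$, except that $g$ is integrated only over $Q_{\delta_n,T}$.

Clearly $J_n(v)\to J(v)$. Since $\rho_n\to\rho>0$ pointwise and $\rho_n\le Cw$, \eqref{low} allows us to apply Fatou's lemma to the terms of $J_n(u_n)$ containing $g$ and $g_0$. For the remaining term we use
$$\rho_nL(t,x,u_n)=u_n\cdot\rho_n\nabla p_n-\rho_nH(t,x,\nabla p_n).$$
By Proposition \ref{p2}, $\rho_n\nabla p_n$ and $\rho_nH(t,x,\nabla p_n)$ converge strongly in $L^1(Q_{\delta,T})$. So the integral of $\rho_nL(t,x,u_n)$ over $Q_{\delta,T}$ converges to that of $\rho L(t,x,u)$. Its integral over $(0,\delta)\times\Rd$ is at least $-C\int_0^\delta\|H(t,\cdot,0)\|_tdt$, which tends to zero with $\delta$. Hence $J(u)\le\liminf J_n(u_n)$, and \eqref{Jn} gives $J(u)\le J(v)$.
\end{proof}

\section{Proof of Theorem \ref{t3}}\label{s5}

Let $(\rho_i,p_i,u_i,\eta_i,\eta_{0,i})$, $i=1,2$, be two solutions. Put $\rho=\rho_1-\rho_2$, and define $p,\eta,\eta_0$ in the same way. By \eqref{close},
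\begin{equation}\label{diff}
|\rho|\le C\sqrt t\,w.
\end{equation}

\begin{lemma}\label{hold}
For $k>0$ and $0\le\theta\le1$ we have $(\rho_1+\rho_2)^{k-\theta}|\rho|^\theta\le Ct^{\theta/2}w^k$ in $Q_T$.
\end{lemma}

\begin{proof}
For $k\ge\theta$ this follows from \eqref{close} and \eqref{diff}. Let $k<\theta$, $\ep=k/\theta$, $b=2/(2-\ep)$ and $\bar\rho=P_t\rho_0$. Then $E(bt,x)=CE(t,x)^{1-\ep}E(2t,x)^\ep$, so \eqref{close} and H\"older's inequality give
$$|\rho_i-\bar\rho|\le\Lambda:=C\sqrt t\,\bar\rho^{\,1-\ep}w^\ep.$$
Where $2\Lambda\le\bar\rho$ we have $\rho_1+\rho_2\ge\bar\rho$, and the quantity to be estimated is at most $\bar\rho^{\,k-\theta}(2\Lambda)^\theta$. Elsewhere it is at most $|\rho|^k\le(2\Lambda)^k\le\bar\rho^{\,k-\theta}(2\Lambda)^\theta$. Finally, $\bar\rho^{\,k-\theta}\Lambda^\theta=Ct^{\theta/2}w^k$.
\end{proof}

\noindent{\it Step 1. Reduction to an estimate at $t=0$.} For $\{i,j\}=\{1,2\}$ let
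$$\mathcal B_i=H(t,x,\nabla p_j)-H(t,x,\nabla p_i)-u_i\cdot(\nabla p_j-\nabla p_i)\ge0.$$
Apply Lemma \ref{dual} to $p$, with $v=u_1$ and with $v=u_2$, and subtract. This gives the Lasry--Lions identity on $(t,T)$:
\begin{equation}\label{LL}
\int_{Q_{t,T}}(\rho\eta+\rho_1\mathcal B_1+\rho_2\mathcal B_2)dsdx+\int_\Rd\rho(T)\eta_0\,dx=-\int_\Rd\rho(t)p(t)dx.
\end{equation}
Every term under the integrals on the left is nonnegative. By \eqref{diff} and \eqref{stab},
\begin{equation}\label{bdry}
\Big|\int_\Rd\rho(t)p(t)dx\Big|\le C\sqrt t+CI(t),\qquad I(t):=\sqrt t\int_{Q_{t,T}}w|\eta|\,dsdx.
\end{equation}
Suppose that $I(t)\to0$ as $t\to0$. Then $\rho\eta=0$, $\rho(T)\eta_0=0$ and $\mathcal B_1=0$ almost everywhere. If $F$ is strictly monotone, the first equality gives $\rho=0$. The third implies $u_1\in H_q(t,x,\nabla p_2)$. If $H$ is differentiable in $q$, this means that $u_1=u_2$, and again $\rho=0$. If $F$ and $G$ are single valued, the first two equalities give $\eta=0$ and $\eta_0=0$, so $p=0$ by \eqref{stab}.

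It remains to prove that $I(t)\to0$. We shall use the following consequence of dominated convergence:
\begin{equation}\label{dom}
\sqrt s\,\varphi(s,x)\in L^1(Q_T)\quad\Longrightarrow\quad\lim_{t\to0}\sqrt t\int_{Q_{t,T}}|\varphi|\,dsdx=0.
\end{equation}

\medskip\noindent{\it Step 2. Cases {\rm(a)} and {\rm(b)}.} By \eqref{kt} and Lemma \ref{hold},
\begin{equation}\label{I}
I(t)\le C\sqrt t+C\sqrt t\int_t^Ts^{\theta/2}|w(s)|_{k+1}^{k+1}ds.
\end{equation}
Thus $I(t)\to0$ provided that
\begin{equation}\label{small}
|w(s)|_{k+1}^{k+1}=o(s^{-(3+\theta)/2})\quad\mbox{as }s\to0.
\end{equation}
Consider case (a). If $k+1\le m$, the left hand side of \eqref{small} is bounded. Otherwise it is at most $|\rho_0|_m^m|w(s)|_\infty^{k+1-m}$. Approximating $\rho_0$ in $L^m$ by bounded functions, we see that $|w(s)|_\infty=o(s^{-d/(2m)})$. Since \eqref{sharp} says that $d(k+1-m)/m\le3+\theta$, we obtain \eqref{small}.

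In case (b), $|w(s)|_{k+1}^{k+1}\le|w(s)|_\infty^k\le Cs^{-kd/2}$. This gives \eqref{small} if $kd<3+\theta$. If $\rho_0$ has no atoms, then $|w(s)|_\infty=o(s^{-d/2})$, because for every $R>0$
$$s^{d/2}|w(s)|_\infty\le C\sup_x\rho_0\big(\{y;\ |y-x|\le R\sqrt s\}\big)+Ce^{-R^2/(8\nu)}.$$
So \eqref{small} then holds for $kd=3+\theta$ as well.

There remains the case $kd=3+\theta$, $\theta>0$, with arbitrary $\rho_0$. Here \eqref{I} shows that $I$ is bounded, and so $\rho\eta\in L^1(Q_T)$ by \eqref{LL} and \eqref{bdry}. Let $\ep>0$ and $\tau=\frac12\min\{k,\theta\}$. Where $|\rho|\ge\ep\sqrt s\,w$, we have $w|\eta|\le\rho\eta/(\ep\sqrt s)$. Elsewhere we use \eqref{kt} and Lemma \ref{hold} with the exponents $k-\tau$ and $\theta-\tau$. Altogether,
$$w|\eta|\le\frac{\rho\eta}{\ep\sqrt s}+Cw+C\ep^\tau s^{\theta/2}w^{k+1}\quad\mbox{in }Q_T,$$
with $C$ independent of $\ep$. By \eqref{dom}, $\limsup_{t\to0}I(t)\le C\ep^\tau$, and $\ep$ is arbitrary.

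\medskip\noindent{\it Step 3. Cases {\rm(c)} and {\rm(d)}.} In case (c), fix $\la_1\in(1,\la)$. The function $\Phi(r)=\int_0^{\la r}f(s)ds$ is convex and
$$(\la-\la_1)\,rf(\la_1r)\le\Phi(r)\le\la rf(\la r).$$
By \eqref{close}, for small $s$ we have $\rho_i(s)\le\la_1\tilde w(s)$, where
$$\tilde w(s)=(1+C_2\sqrt s)^{-1}\big(P_s\rho_0+C_2\sqrt s\,w(s)\big).$$
For such $s$,
$$wf(\rho_i)\le wf(\la_1w)+\tilde wf(\la_1\tilde w)\le C\big(\Phi(w)+\Phi(\tilde w)\big).$$
Both $w(s)$ and $\tilde w(s)$ are convolutions of $\rho_0$ with probability densities. By Jensen's inequality, the integral of the right hand side over $\Rd$ is at most $C|\Phi(\rho_0)|_1<\infty$. For the other values of $s$ the densities $\rho_i$ are bounded. Hence $w\eta\in L^1(Q_T)$ and $I(t)\to0$.

In case (d), $\sqrt s\,|w(s)|_\infty\le C|\rho_0|_d$, and \eqref{dom} applies to $\varphi=w\eta$.\hfill$\Box$

\section{Proof of Theorem \ref{t4}}\label{s6}

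We first solve the system with a prescribed cost $N(t,x)$, supported in sets $B_n$ which shrink to the origin. We then find a control whose density is strictly smaller on all but finitely many $B_n$. The coupling will switch $N$ on between these two densities.

We write $z=(t,x)$ and set
$$\kappa=\gamma k-\theta,\qquad\beta_0=\gamma-1,\qquad\beta_1=d+2-\kappa.$$
By \eqref{super}, $\beta_1<\beta_0\le d-1$ and $\kappa>3$. Let $K(t,x)=-\nabla E(t,x)=\frac x{2\nu t}E(t,x)$ for $t>0$, and $K=0$ for $t\le0$. In this notation,
\begin{equation}\label{Kform}
\rho^u(z)=P_t\rho_0(x)+\int_{Q_T}K(z-z')\cdot(u\rho^u)(z')dz',\qquad\A f(z')=\int_{Q_T}K(z-z')f(z)dz.
\end{equation}
For a number $\la>2$ to be chosen, let $D(t,x)=(\la^2t,\la x)$. Then $\det D=\la^{d+2}$, $K(Dz)=\la^{-d-1}K(z)$, and $|K(t,x)|\le Ct^{-(d+1)/2}$ for $t>0$.

\medskip\noindent{\it Step 1. Choice of a direction.} The convex set $U=\{L<\infty\}$ lies in the ball $\{|v|\le a\}$. It has more than one point, because $H$ is not affine. Fix $v_0$ in the relative interior of $U$ and a unit vector $e$ such that
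$$\sigma:=\sup_{v\in U}(v-v_0)\cdot e>0.$$
For each $\ep>0$ and all sufficiently large $s$,
\begin{equation}\label{dir}
u\in H_q(q),\quad|q-se|\le2\ep s\quad\Longrightarrow\quad|(u-v_0)\cdot e-\sigma|\le5a\ep.
\end{equation}
Indeed, $u\in U$, so $(u-v_0)\cdot e\le\sigma$. On the other hand,
$$s\,u\cdot e\ge u\cdot q-2a\ep s\ge H(q)-H(0)-2a\ep s\ge H(se)-H(0)-4a\ep s,$$
and $H(se)/s\to\sup_{v\in U}v\cdot e$ as $s\to\infty$.

\medskip\noindent{\it Step 2. Two sums of opposite sign.} Let $z_*=(1,e)$ and $z'_\xi=(\frac12,\xi e)$, $1\le\xi\le2$. For $j\ge0$ we have $K(D^jz_*-z'_\xi)=b_j(\xi)e$, with $b_j$ continuous. The function $b_0$ does not depend on $\la$, and $b_0(1)=0$, $b_0(2)<0$. For $j\ge1$ we have $0<b_j\le C\la^{-j(d+1)}$, with $C$ independent of $\la$. Put
$$\omega_i(\xi)=\sum_{j\ge0}\la^{j\beta_i}b_j(\xi),\qquad i=0,1.$$
These functions are continuous, and $b_0<\omega_1<\omega_0\le b_0+C/(\la^2-1)$. Fix $\la$ so large that $\omega_0(2)<0$. Then $\omega_0+\omega_1$ is positive at $\xi=1$ and negative at $\xi=2$. We fix a zero $\xi$ of this function and write $b_j=b_j(\xi)$. Then
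\begin{equation}\label{opp}
\sum_{j\ge0}\la^{j\beta_0}b_j=\omega>0,\qquad\sum_{j\ge0}\la^{j\beta_1}b_j=-\omega.
\end{equation}
Let $A=\sum_j\la^{j\beta_0}|b_j|$ and fix $\ep>0$ with
\begin{equation}\label{eps}
5aA\ep+2a\omega\ep\le\sigma\omega/2.
\end{equation}
Choose closed balls $B,B'\subset\R^{1+d}$, centered at $z_*$ and $z'_\xi$, of radius at most $1/8$ and so small that
\begin{equation}\label{balls}
\sum_{j\ge0}\la^{j\beta_0}\sup_{z\in B,\,z'\in B'}|K(D^jz-z')-b_je|\le\ep\omega.
\end{equation}
This is possible because each term tends to zero with the radius and is bounded by $C\la^{-2j}$. The same inequality then holds with $\beta_1$ in place of $\beta_0$. Comparing the time coordinates, we also see that
\begin{equation}\label{causal}
K(D^jz-z')=0\quad\mbox{for }j<0,\ z\in B,\ z'\in B'.
\end{equation}
The sets $B_n=D^{-n}B$ and $B_n'=D^{-n}B'$ are pairwise disjoint. They lie in $Q_T$ for all $n\ge n_0$, if $n_0$ is large.

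\medskip\noindent{\it Step 3. The first solution.} Let $\phi\ge0$ be smooth, supported in $B$ and of integral one. Put
$$N_n(z)=\la^{n\kappa}\phi(D^nz),\qquad N=\sum_{n\ge n_0}N_n.$$
Since $0\le N\le Ct^{-\kappa/2}$, the coupling $\frac r{1+r}+N(z)$ satisfies (ii). Let $(\rho_1,p_1)$, with drift $u_1$, be a solution for this coupling and $G=0$, given by Theorem \ref{t1}. Thus $\eta_1=\frac{\rho_1}{1+\rho_1}+N$. We claim that
\begin{equation}\label{gp}
|\nabla p_1(t,x)|\le Ct^{(1-\kappa)/2}\quad\mbox{a.e. in }Q_T.
\end{equation}
Let $Y(t)=e^{\mu(T-t)}t^{(1-\kappa)/2}$, with $\mu$ as in \eqref{mu}. If $|q|\le RY$, then
$$|\A(H(q)-\eta_1)(t)|\le c_2\int_t^T(s-t)^{-1/2}\big(aRY(s)+Cs^{-\kappa/2}\big)ds\le\Big(\frac R2+C\Big)Y(t).$$
So for large $R$ all the Picard iterates for \eqref{grad}, starting from $0$, are bounded by $RY$. This proves \eqref{gp}. Using \eqref{grad} once more, and $\kappa>2$, we get
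\begin{equation}\label{rem}
|\nabla p_1+\A N|(t,x)\le C\int_t^\infty(s-t)^{-1/2}s^{(1-\kappa)/2}ds\le Ct^{1-\kappa/2}.
\end{equation}
For $z'\in B'$ and $n\ge n_0$, a change of variables in \eqref{Kform}, together with \eqref{causal}, gives
\begin{align*}
\A N(D^{-n}z')&=\sum_{i\ge n_0}\la^{i(\kappa-d-2)}\int_BK(D^{-i}z-D^{-n}z')\phi(z)dz\\
&=\la^{n(\kappa-1)}\sum_{j=0}^{n-n_0}\la^{j\beta_1}\int_BK(D^jz-z')\phi(z)dz.
\end{align*}
The right hand side of \eqref{rem} is $O(\la^{n(\kappa-2)})$ on $B'_n$. Hence, by \eqref{opp} and \eqref{balls},
$$|\la^{-n(\kappa-1)}\nabla p_1-\omega e|\le2\ep\omega\quad\mbox{a.e. in }B_n'$$
for all large $n$. By \eqref{dir} with $s=\omega\la^{n(\kappa-1)}$, there is $n_1\ge n_0$ such that
\begin{equation}\label{u1}
|(u_1-v_0)\cdot e-\sigma|\le5a\ep\quad\mbox{a.e. in }S:=\bigcup_{n\ge n_1}B_n'.
\end{equation}

\medskip\noindent{\it Step 4. A control with smaller density on $B_n$.} For $\tau\in(0,1)$, define $v\in\U$ by
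$$v=v_0\ \mbox{ in }S,\qquad v=(1-\tau)u_1+\tau v_0\ \mbox{ in }Q_T\setminus S.$$
Its values lie in $(1-\tau)\overline U+\tau v_0$. This is a compact subset of the relative interior of $U$, where $L$ is continuous \cite[Theorems 6.1 and 10.1]{Ro}. So $L(v)$ is bounded.

Let $\psi(t)=P_t(c_\gamma|\cdot|^{-\gamma})$ if $\gamma<d$, and $\psi=E$ if $\gamma=d$. This function is positive and continuous for $t>0$, and
\begin{equation}\label{psi}
\psi(Dz)=\la^{-\gamma}\psi(z),\qquad|P_t\rho_0-\psi(t)|\le C,\qquad w\le Ct^{-\gamma/2}.
\end{equation}
Subtract the formulas \eqref{Kform} for $\rho_1$ and $\rho^v$. In the integrals, replace both densities by $P_t\rho_0$, using \eqref{close}, and on $S$ replace $P_t\rho_0$ by $\psi$. Since $|u_1-v|\le2a\tau$ outside $S$, \eqref{ker} gives
\begin{equation}\label{exp}
\Big|(\rho_1-\rho^v)(z)-V(z)\Big|\le C\sqrt t+C(t+\tau\sqrt t)\,w(z),
\end{equation}
where $C$ does not depend on $\tau$ and
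$$V(z)=\int_SK(z-z')\cdot(u_1(z')-v_0)\,\psi(z')dz'.$$
Let $z\in B$ and $n\ge n_1$. By \eqref{causal}, only the sets $B'_{n+j}$ with $j\ge0$ contribute to $V(D^{-n}z)$. Changing variables and using \eqref{psi}, we find
$$V(D^{-n}z)=\la^{n(\gamma-1)}\int_{B'}\psi(z')\sum_{j\ge0}\la^{j\beta_0}K(D^jz-z')\cdot\big(u_1(D^{-n-j}z')-v_0\big)dz'.$$
By \eqref{opp}, \eqref{balls} and \eqref{u1}, the sum is at least $\sigma\omega-5aA\ep-2a\omega\ep$, and so at least $\sigma\omega/2$ by \eqref{eps}. Thus
$$V\ge4\delta_n\ \mbox{ on }B_n,\qquad\mbox{where }\ \delta_n:=\la^{n(\gamma-1)}\frac{\sigma\omega}8\int_{B'}\psi\,dz'.$$
On $B_n$, the right hand side of \eqref{exp} is at most $C(\la^{-n\gamma}+\la^{-n}+\tau)\delta_n$. We now fix $\tau$ small, and then $n_2\ge n_1$ large, so that
\begin{equation}\label{gap}
c\la^{n\gamma}\le\rho^v,\qquad\rho^v+3\delta_n\le\rho_1\le C\la^{n\gamma}\qquad\mbox{on }B_n,\ n\ge n_2.
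\end{equation}
The first and last inequalities here come from \eqref{close} and \eqref{psi}.

\medskip\noindent{\it Step 5. The coupling.} Since $\rho^v$ is continuous, for each $n\ge n_2$ there is $\ell_n\in C^\infty(\R^{1+d})$ with $\rho^v\le\ell_n\le\rho^v+\delta_n$ on $B_n$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Define
$$F(z,r)=\frac r{1+r}+\sum_{n_0\le n<n_2}N_n(z)+\sum_{n\ge n_2}N_n(z)\,\chi\Big(\frac{r-\ell_n(z)}{\delta_n}\Big).$$
The $n$-th term of the last sum vanishes unless $z\in B_n$ and $r\ge c\la^{n\gamma}$. For bounded $r$ the sum is therefore finite, and $F$ is smooth on $[0,T]\times\Rd\times[0,\infty)$. Clearly $\pa_rF>0$. Since $\kappa\le\gamma k$, we have $0\le F\le C(1+r^k)$. In particular, (ii) holds.

We check \eqref{kt} for $r<r'$. If $r'>2r$, it follows from the growth bound, since then $(r')^k\le C(r+r')^{k-\theta}(r'-r)^\theta$. Let $r'\le2r$ and $z\in B_n$, $n\ge n_2$. The $n$-th term takes different values at $r$ and $r'$ only if $[r,r']$ meets $[\ell_n(z),\ell_n(z)+\delta_n]$. In that case $r$ and $r'$ are comparable to $\la^{n\gamma}$, by \eqref{gap}, and the difference is at most
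$$C\la^{n\kappa}\delta_n^{-\theta}(r'-r)^\theta\le C\la^{n\gamma(k-\theta)}(r'-r)^\theta\le C(r+r')^{k-\theta}(r'-r)^\theta.$$
This proves \eqref{kt}.

\medskip\noindent{\it Step 6. The two solutions.} By \eqref{gap}, the factor $\chi$ equals $1$ when $z\in B_n$ and $r\ge\rho_1(z)-\delta_n$. In particular $F(z,\rho_1(z))=\eta_1(z)$ in $Q_T$, so $(\rho_1,p_1)$ solves \eqref{mfg} with the coupling $F$. Moreover, $g(z,\rho_1(z))\ge\delta_nN_n(z)$ on $B_n$, whence
\begin{equation}\label{inf}
\int_{Q_T}g(z,\rho_1)dz\ge c\sum_{n\ge n_2}\la^{n(\gamma-1)}\la^{n(\kappa-d-2)}=c\sum_{n\ge n_2}\la^{n(\beta_0-\beta_1)}=+\infty.
\end{equation}
Since $L\ge-H(0)$, we have $J(u_1)=+\infty$.

On the other hand, the last sum in the definition of $F$ vanishes for $r\le\rho^v(z)$. Hence $g(z,\rho^v)\le C\rho^v$, and $J(v)<\infty$ because $L(v)$ is bounded. Condition \eqref{low} holds, as $g\ge0$. Theorem \ref{t2} now provides a solution $(\rho_2,p_2)$ whose drift minimizes $J$. Its cost is finite, so $g(\cdot,\rho_2)\in L^1(Q_T)$. By \eqref{inf}, $\rho_2\ne\rho_1$.

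For both solutions $0\le\eta_i\le\rho_i+N$, and $N\in L^1(Q_T)$ if $\kappa<d+2$. Finally, $\rho_i$ and $\nabla p_i$ are locally H\"older continuous in $Q_T$, by Theorem \ref{t1} and the parabolic Sobolev embedding. If $H\in C^\infty$, interior Schauder estimates, applied to the two equations in turn, show that $\rho_i,p_i\in C^\infty(Q_T)$.\hfill$\Box$

\end{document}
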